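\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\Avg}{\mathsf{Avg}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{The Minimax Instantaneous Regret of Locally Differentially Private Distributed Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Networked learners may have to publish, after every arrival of data, a model that fits everything seen so far, within a finite lifetime privacy budget. Their instantaneous regret can be driven to zero, but the best possible rate has been unknown. We determine it. For $m$ learners with smooth convex losses in dimension $d\gtrsim\ln t$ and i.i.d.\ streams, the minimax instantaneous regret at time $t$ under $(\epsilon,\delta)$-local differential privacy is $\sqrt d/(\epsilon\sqrt m\,t)+d^{1/3}/(\epsilon^{2/3}\sqrt m\,t^{5/6})$, up to logarithmic factors. For arbitrary streams it is $(\sqrt d/(\epsilon\sqrt m\,t))^{2/3}$. Under pure privacy, the optimal exponents of $t$ are $3/4$ and $1/2$. A single release has error of order $1/t$, so continual release has a polynomial price even when the data are i.i.d.\ and a curator is trusted. We also show that stationary points of smooth nonconvex losses can be tracked on arbitrary streams at the rate $(\sqrt d/(\epsilon\sqrt m\,t))^{2/3}$, and that this rate is optimal.
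\end{abstract}

\section{Introduction}
A model trained on streaming data is released many times, and each release depends on all the records collected before it. When several learners hold the records and do not trust one another, every message between them is a release as well. A useful privacy guarantee must therefore cover an unending sequence of messages.

Chen and Wang~\cite{CW} showed that such a guarantee is compatible with exact convergence. Their algorithm is locally differentially private (LDP) with a finite budget on the infinite horizon. For smooth convex objectives and i.i.d.\ streams, its expected instantaneous regret, the excess of the current empirical risk over its minimum, is $\mathcal O(t^{-\beta})$ with $\beta<1/6$. They point out that privacy is paid for in convergence speed. How much must be paid? If only one model were released, an error of order $1/t$ would be attainable. This paper finds the exact answer, which lies strictly between these two rates.

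\subsection{Related Literature}
For one release on $t$ records per learner, the optimal excess empirical risk is of order $\sqrt d/(\epsilon\sqrt m\,t)$, up to logarithms; see \cite{BST} for $m=1$ and \cite{LR} for learners without a trusted server. Kasiviswanathan, Nissim and Jin~\cite{KNJ} introduced the continual version with a curator. Periodic retraining gave them the rate $(\sqrt d/(\epsilon t))^{2/3}$ on arbitrary streams, and they did much better for least squares. We know of no lower bound for their Euclidean convex problem beyond the bound for one release.

For counting, continual release costs only polylogarithmic factors \cite{DNPR,CSS,HL}. Jain et al.~\cite{JRSS} proved polynomial costs for maxima and selection by placing many separate problems along one stream. This is the closest precedent for our lower bound. Their streams are arranged by an adversary. Work on cumulative regret, such as \cite{AKLT}, concerns a different criterion, which does not require each model to fit the past.

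For one release with smooth nonconvex losses, the exponent $2/3$ is attained in \cite{Arora,TC,MS,LGR}. With a curator it can be improved when $d<\epsilon t$~\cite{LUW}.

\subsection{Contributions}
Table~\ref{tab} lists the exponents that we establish.
\begin{itemize}
\item Under $(\epsilon,\delta)$-LDP we give upper and lower bounds on the instantaneous regret that match in $t$, $d$, $m$ and $\epsilon$, up to logarithms, for both i.i.d.\ and arbitrary streams. In particular, the rate of \cite{KNJ} is optimal.
\item The lower bounds hold for every interactive protocol. They show that sampling fluctuations alone can force a learner to answer polynomially many independent questions about the same records. To our knowledge, this is the first polynomial separation between single and continual release on i.i.d.\ streams.
\item Under pure LDP, the notion used in \cite{CW}, we determine the exponent of $t$. For $m=1$ the bounds match in all parameters. For $m\ge2$ a gap remains in the dependence on $d$ and $m$.
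\item We give an algorithm that tracks stationary points of nonconvex losses at the optimal rate on arbitrary streams.
\end{itemize}

\begin{table}[t]
\centering
\caption{Optimal dependence on $t$, up to logarithms, for $d\gtrsim\ln t$}
\label{tab}
\begin{tabular}{lcc}
\toprule
& $(\epsilon,\delta)$-LDP & $\epsilon$-LDP\\
\midrule
One release, convex & $t^{-1}$ & $t^{-1}$\\
I.i.d.\ streams, convex & $t^{-5/6}$ & $t^{-3/4}$\\
Arbitrary streams, convex & $t^{-2/3}$ & $t^{-1/2}$\\
Arbitrary streams, stationarity & $t^{-2/3}$ & $t^{-1/2}$\\
\bottomrule
\end{tabular}
\end{table}

Sec.~\ref{s:prob} defines the problem and Sec.~\ref{s:alg} gives the algorithm. Sec.~\ref{s:acc} states the upper and lower bounds. Sec.~\ref{s:ext} treats nonconvex losses, Sec.~\ref{s:priv} proves privacy, and Sec.~\ref{s:con} concludes.

\textbf{Notations:} $\|\cdot\|$ is the Euclidean norm, $\mathrm{Pro}_\Theta$ is the projection onto $\Theta$, and $[m]=\{1,\dots,m\}$. The letters $c$ and $C$ denote positive absolute constants that may change between lines. $\tO$ hides powers of $\ln(3dmt)$ and, when $\delta>0$, of $\ln(e/\delta)$. Throughout, $0<\epsilon\le1$ and $0\le\delta<1$.

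\section{Problem Statement}\label{s:prob}
\subsection{Distributed online learning}
At each time $t=1,2,\dots$, Learner $i\in[m]$ receives a record $\xi_t^i$. The empirical risks are
\[
f_t^i(\theta)=\frac1t\sum_{k=1}^t l(\theta,\xi_k^i),\qquad F_t(\theta)=\frac1m\sum_{i=1}^m f_t^i(\theta).
\]
The learners then communicate over a connected graph and publish a model $\theta_t\in\Theta$. Its \emph{instantaneous regret} is $R_t(\theta_t)$, where
\[
R_t(\theta)=F_t(\theta)-F_t^*,\qquad F_t^*=\min_{\theta'\in\Theta}F_t(\theta').
\]

\begin{assumption}\label{A1}
$\Theta$ is a compact convex subset of the unit ball of $\R^d$ with nonempty interior. For every $\xi$, the gradient of $l(\cdot,\xi)$ has norm at most $1$ and is $1$-Lipschitz on $\Theta$.
\end{assumption}
\begin{assumption}\label{A2}
For every $\xi$, the loss $l(\cdot,\xi)$ is convex.
\end{assumption}

We consider two stream models. In the \emph{i.i.d.\ model}, all records are independent and those of Learner $i$ have an unknown law $\mathcal P_i$. In the \emph{arbitrary model}, the streams are any sequences fixed in advance. Put
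\[
\nu_t=\begin{cases}1/\sqrt{mt}&\text{in the i.i.d.\ model,}\\ 1&\text{in the arbitrary model,}\end{cases}
\]
and
\[
r_t=\frac{\sqrt d}{\epsilon\sqrt m\,t},\qquad \bar r_t=\frac{d}{\epsilon m t},\qquad \hat r_t=\frac{d^2}{\epsilon\sqrt m\,t}.
\]

\subsection{Local differential privacy}
In a \emph{protocol}, the learners have independent private coins and exchange finitely many messages after each arrival. The earlier messages determine who speaks next. Each message is a function of the earlier messages and of the sender's coins and records so far. The \emph{transcript} $\Pi$ consists of all messages and any public coins. The model $\theta_t$ is a function of the transcript up to time $t$.

\begin{definition}
Two collections of streams are \emph{adjacent} if they differ in one record of one learner.
\end{definition}
\begin{definition}
A protocol is \emph{$(\epsilon,\delta)$-LDP} if its transcripts $\Pi$ and $\Pi'$ on any adjacent inputs satisfy
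$\mathbb P[\Pi\in O]\le e^\epsilon\,\mathbb P[\Pi'\in O]+\delta$
for every event $O$. We call the case $\delta=0$ \emph{pure}.
\end{definition}

For $m=1$ this is continual release with a trusted curator.

\section{Locally Differentially Private Tracking Algorithm}\label{s:alg}
\subsection{Algorithm design}
For $\delta>0$, let $\rho=\epsilon^2/(16\ln(e/\delta))$. Our algorithms use the data through a primitive $\Avg(u^i;\Delta,\omega)$. Learner $i$ holds a vector $u^i\in\R^k$, $k\le d+1$, that moves by at most $\Delta$ when one of its records changes. It broadcasts $u^i+\zeta^i$, and everyone averages the $m$ broadcasts. The coordinates of $\zeta^i$ are independent, with law
\[
N\Big(0,\frac{\Delta^2}{2\rho\omega}\Big)\ \text{ if }\delta>0,\qquad
\mathrm{Lap}\Big(\frac{\sqrt k\Delta}{\epsilon\omega}\Big)\ \text{ if }\delta=0.
\]
We call $\omega$ the \emph{share} of the call. Set $\chi=\Delta\sqrt{d/(m\rho\omega)}$ if $\delta>0$ and $\chi=\Delta d/(\epsilon\omega\sqrt m)$ if $\delta=0$. By Bernstein's inequality in each coordinate, the averaged noise $\bar\zeta$ satisfies
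\begin{equation}\label{noise}
\mathbb P[\|\bar\zeta\|>Cx\chi]\le 4de^{-x},\qquad x\ge1.
\end{equation}

Time is divided into epochs $[T,2T)$ with $T=2^j$, $j\ge0$. The epoch receives the total share
\[
\omega_T=\frac{1}{(j+1)(j+2)\ln(3m)}.
\]
Note that $\sum_T\omega_T\le1$ and $\omega_T\le1/\ln(3mT)$. For an integer $J\ge1$, the \emph{refresh times} are the numbers $\lceil T+kT/J\rceil$, $0\le k<J$, that lie in the epoch. Every $t$ in the epoch has a latest refresh time $s\le t$, and $t-s\le T/J$.

At a refresh time $s$, the learners run one of two solvers from a fixed start, with a given share $\omega$.

\emph{Solver for $\delta>0$.} Let $Q=mT^2$ and $G^2=1+2dQ/(m\rho\omega s^2)$. For $k\le Q$ set
\begin{align*}
g_k&=\Avg(\nabla f_s^i(x_k);\,2/s,\,\omega/Q),\\
x_{k+1}&=\mathrm{Pro}_\Theta\big(x_k-2g_k/(G\sqrt Q)\big).
\end{align*}
Return the mean of $x_1,\dots,x_Q$.

\emph{Solver for $\delta=0$.} Let $Q=\lceil3d\ln(3mT)\rceil$ and $\Theta_1=\Theta$. For $k\le Q$ let $x_k$ be the centroid of $\Theta_k$. Apply $\Avg$, with $\Delta=5/s$ and share $\omega/Q$, to
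\[
\big(\nabla f_s^i(x_k),\ f_s^i(x_k)-f_s^i(x_1)\big),
\]
and call the result $(g_k,\varphi_k)$. Set $\Theta_{k+1}=\{x\in\Theta_k:\ip{g_k}{x-x_k}\le0\}$. Return the $x_k$ with the smallest $\varphi_k$.

\begin{algorithm}[t]
\caption{Private tracking for convex losses}\label{alg1}
\begin{algorithmic}[1]
\FOR{$T=1,2,4,\dots$}
\STATE Set $J=\lceil(\nu_T/r_T)^{2/3}\rceil$ if $\delta>0$, and $J=\lceil(\nu_T/\hat r_T)^{1/2}\rceil$ if $\delta=0$.
\STATE At each refresh time, run the solver with share $\omega_T/J$.
\STATE At each $t\in[T,2T)$, publish the latest output as $\theta_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg1} follows the periodic retraining scheme of \cite{KNJ}, and its solvers are standard. The new ingredient of the upper bound is Lemma~\ref{L2}, which allows far fewer refreshes on i.i.d.\ streams.

\subsection{Algorithm complexity discussion}
A call to $\Avg$ is carried out by flooding the graph. Unlike the algorithm of \cite{CW}, ours exchanges many messages at a refresh time, and we have not optimized computation. For $\delta>0$ the work is polynomial, given a projection oracle. For $\delta=0$ the solver needs centroids, but an i.i.d.\ epoch of length $T$ makes only $\tO(T^{1/4})$ calls when $d$ and $m$ are fixed.

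\section{Tracking accuracy analysis}\label{s:acc}
\subsection{Upper bounds}
\begin{lemma}\label{L1}
Under Assumptions~\ref{A1} and~\ref{A2}, the output $\hat\theta$ of the solver satisfies $\E R_s(\hat\theta)=\tO(r_T/\sqrt\omega)$ if $\delta>0$, and $\E R_s(\hat\theta)=\tO(\hat r_T/\omega)$ if $\delta=0$.
\end{lemma}
\begin{proof}See Appendix A.\end{proof}

The next lemma bounds how fast a model becomes stale.

\begin{lemma}\label{L2}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $s\le t$.

(i) On any streams, $R_t(\theta)\le R_s(\theta)+4(t-s)/t$ for all $\theta\in\Theta$. This part does not need convexity.

(ii) In the i.i.d.\ model, if $\hat\theta$ is a $(1,\delta')$-differentially private function of the records up to time $s$, then
\[
\E R_t(\hat\theta)\le3\,\E R_s(\hat\theta)+\frac{t-s}{t}\Big(\frac{8}{\sqrt{ms}}+4\delta'\Big).
\]
\end{lemma}
\begin{proof}See Appendix B.\end{proof}

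\begin{theorem}\label{T1}
Under Assumptions~\ref{A1} and~\ref{A2}, in either stream model and for every $t\ge1$, Algorithm~\ref{alg1} satisfies
\[
\E R_t(\theta_t)=\begin{cases}\tO\big(r_t+r_t^{2/3}\nu_t^{1/3}\big)&\text{if }\delta>0,\\[2pt]
\tO\big(\hat r_t+\sqrt{\hat r_t\nu_t}\big)&\text{if }\delta=0.\end{cases}
\]
If $m=1$ and $\delta=0$, a change of solver replaces $\hat r_t$ by $\bar r_t$.
\end{theorem}
\begin{proof}
Let $t\in[T,2T)$. By Theorem~\ref{T4}(ii), each output of the solver is $(1,1/(mT))$-private. Lemma~\ref{L2} gives $\E R_t(\theta_t)\le3\E R_s(\hat\theta)+12\nu_T/J$. By Lemma~\ref{L1}, the first term is $\tO(r_T\sqrt J)$ or $\tO(\hat r_TJ)$. Substituting $J$ proves the two bounds.

For $m=1$, the exponential mechanism is $\epsilon'$-private and has expected excess empirical risk $\mathcal O(d/(\epsilon's))$ for convex $1$-Lipschitz losses on $\Theta$~\cite{BST}. Use it with $\epsilon'=\epsilon\omega_T/J$ and $J=\lceil(\nu_T/\bar r_T)^{1/2}\rceil$.
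\end{proof}

\subsection{Lower bounds}
The following is our main result.

\begin{theorem}\label{T2}
There are absolute constants $c,T_0>0$ with the following property. Let $d\ge500$, $T\ge\max\{m,T_0\}$ and $0\le\delta\le\epsilon^2/(dmT^2)$, and let $\Theta$ be the unit ball. In either stream model, there is a loss satisfying Assumptions~\ref{A1} and~\ref{A2} such that every $(\epsilon,\delta)$-LDP protocol has an input with
\begin{multline*}
\frac1T\sum_{T/2<t\le T}\E R_t(\theta_t)\\
\ge\frac{c\,T^{-72/d}}{\sqrt{\ln T}}\,\min\big\{1,\ r_T+r_T^{2/3}\nu_T^{1/3}\big\}.
\end{multline*}
If $\delta=0$, the statement also holds with $\min\{1,\bar r_T+\sqrt{\bar r_T\nu_T}\}$ as the last factor. In the i.i.d.\ model, all learners can be given the same law.
\end{theorem}
\begin{proof}See Appendix D.\end{proof}

The factor $T^{-72/d}$ is a constant when $d\ge\ln T$. Theorems~\ref{T1} and~\ref{T2} therefore give the minimax rate.

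\begin{corollary}
Under the conditions of Theorem~\ref{T2}, let $d\ge\ln T$ and $\delta>0$. Up to logarithmic factors and truncation at $1$, the minimax value of $\max_{T/2<t\le T}\E R_t(\theta_t)$ is
\[
\frac{\sqrt d}{\epsilon\sqrt m\,T}+\frac{d^{1/3}}{\epsilon^{2/3}\sqrt m\,T^{5/6}}
\quad\text{and}\quad
\Big(\frac{\sqrt d}{\epsilon\sqrt m\,T}\Big)^{2/3}
\]
in the i.i.d.\ and arbitrary models, respectively.
\end{corollary}

For pure LDP on i.i.d.\ streams with fixed $d\ge500$, $m$ and $\epsilon$, the best exponent of $t$ lies in $[3/4,\,3/4+72/d]$.

The idea of the proof is as follows. The model is held near a polytope whose vertices lie above a three-dimensional grid on a paraboloid. Sampling noise in a linear term moves the best vertex like a random walk on the grid. The walk is transient, so it keeps reaching new vertices. Extra coordinates place the vertices far apart, which lets a smooth convex loss pose an unrelated mean estimation problem at each of them. A small fraction of the records carries all these problems at once. An accurate protocol must solve most of the problems that the walk visits, and privacy forbids this.

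\begin{remark}
In \cite{CW}, a learner's own model may depend on its raw data. For $m\ge2$, Theorem~\ref{T2} covers this case too. Give Learner~1 the zero loss and apply the theorem to the other $m-1$ learners. Also, \cite{CW} assumes only that the expected losses are convex. The lower bound applies to that larger class, whereas Theorem~\ref{T1} uses Assumption~\ref{A2}.
\end{remark}

\begin{remark}
The i.i.d.\ rates concern the empirical risk, which is the criterion of \cite{CW}. For large $t$ they are smaller than the sampling error $1/\sqrt{mt}$, so they imply no additional cost in population risk.
\end{remark}

\section{Extension: nonconvex losses}\label{s:ext}
Without Assumption~\ref{A2}, we use the stationarity gap \cite{LJ}
\[
\mathrm{Gap}_t(\theta)=\max_{\theta'\in\Theta}\ip{\nabla F_t(\theta)}{\theta-\theta'}.
\]
Retraining from scratch would now be too expensive. Algorithm~\ref{alg2} instead continues one Frank--Wolfe trajectory through the epoch. It estimates gradients from differences, as in \cite{Arora,TC,MS}, arranged dyadically as in \cite{DNPR,CSS}.

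Let $\Phi_t=r_t^{2/3}$ if $\delta>0$, and $\Phi_t=(d/(\epsilon\sqrt m\,t))^{1/2}$ if $\delta=0$. In epoch $T$, let $J$ be the largest power of two not exceeding $\max\{1,1/(\ell_T\Phi_T)\}$. Here $\ell_T\ge1$ is a sufficiently large polylogarithmic factor. Put $L=1+\log_2J$. A call of \emph{span} $h$ is a call to $\Avg$ with
\[
\Delta=\frac{4h}{JT},\qquad\omega=\frac{\omega_Th}{7J^2L}.
\]

\begin{algorithm}[t]
\caption{Nonconvex tracking: work at refresh time $s$}\label{alg2}
\begin{algorithmic}[1]
\STATE Let $x_0$ be the current model. Obtain $g_0$ by a call of span $J$ on $\nabla f_s^i(x_0)$.
\FOR{$k=0,\dots,J-1$}
\STATE Choose $z\in\arg\min_{x\in\Theta}\ip{g_k}{x}$.
\STATE If $\ip{g_k}{x_k-z}\le5/J$, or if $6J^2$ steps have been taken in this epoch, keep $x_k$ as the model until the next refresh time and stop.
\STATE Take the step $x_{k+1}=x_k+(z-x_k)/J$.
\STATE If $k+1=J$, make $x_J$ the current model and go to line~1.
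\STATE Let $h$ be the largest power of two dividing $k+1$. Obtain $g_{k+1}-g_{k+1-h}$ by a call of span $h$ on $\nabla f_s^i(x_{k+1})-\nabla f_s^i(x_{k+1-h})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{T3}
Under Assumption~\ref{A1}, on arbitrary streams and for every $t\ge1$, Algorithm~\ref{alg2} satisfies $\E\,\mathrm{Gap}_t(\theta_t)=\tO(\Phi_t)$.
\end{theorem}
\begin{proof}See Appendix E.\end{proof}

For convex losses, $\mathrm{Gap}_t\ge R_t$. So in the range of Theorem~\ref{T2} with $d\ge\ln T$, the rate $\Phi_t$ is optimal up to logarithms for $\delta>0$. For $\delta=0$ it is optimal up to logarithms and a factor $m^{1/4}$. In particular, the improvement on the exponent $2/3$ that a curator can achieve for one release~\cite{LUW} is impossible under continual release.

\section{Local differential-privacy analysis}\label{s:priv}
\begin{theorem}\label{T4}
(i) Under Assumption~\ref{A1}, Algorithms~\ref{alg1} and~\ref{alg2} are $(\epsilon,\delta)$-LDP on the infinite horizon. The guarantee for Learner $i$ holds whatever messages the others send.

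(ii) Each run of a solver in epoch $T$ is $(1,1/(mT))$-differentially private.
\end{theorem}
\begin{proof}
Each learner computes the iterates itself, so they lie in $\Theta$. Changing one record moves $\nabla f_s^i(x)$ by at most $2/s$, and moves $f_s^i(x)-f_s^i(x')$ by at most $4/s$. In Algorithm~\ref{alg2}, $\|x_{k+1}-x_{k+1-h}\|\le2h/J$, so the gradient difference moves by at most $4h/(JT)$. The values of $\Delta$ are therefore valid.

The shares used in an epoch sum to at most $\omega_T$. This is clear for Algorithm~\ref{alg1}. Algorithm~\ref{alg2} takes at most $6J^2$ steps, so it executes line~1 at most $7J$ times. It thus makes at most $7J^2/h$ calls of each of the $L$ spans $h$. All shares together sum to at most $1$.

If $\delta=0$, a call of share $\omega$ has likelihood ratio at most $e^{\epsilon\omega}$, which proves both claims.

If $\delta>0$, then given the past, the likelihood ratio $Z$ of such a call satisfies $\E Z^{\lambda-1}\le e^{\lambda(\lambda-1)\rho\omega}$ for all $\lambda>1$. The product of the variables $Z^{\lambda-1}e^{-\lambda(\lambda-1)\rho\omega}$ is therefore a supermartingale. So any finite sequence of calls with total share at most $\omega$ has R\'enyi divergence of order $\lambda$ at most $\lambda\rho\omega$. By \cite[Prop.~1.3]{BS}, it is
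\[
\big(\rho\omega+2\sqrt{\rho\omega\ln(1/\delta')},\ \delta'\big)\text{-private}
\]
for every $\delta'\in(0,1]$. Take $\omega=1$ and $\delta'=\delta$ for (i), and $\omega=\omega_T$ and $\delta'=1/(mT)$ for (ii). The bound extends to the infinite transcript, because every event can be approximated under both laws by events that depend on a finite prefix.
\end{proof}

\section{Conclusion}\label{s:con}
We have determined how fast locally private learners can track an empirical risk minimizer. The price of publishing at every time is polynomial, and independent sampling lowers it without removing it. Our bounds leave open the dependence on $d$ and $m$ under pure privacy with several learners, and the exact exponent in small fixed dimension. We also do not know whether the optimal rates can be reached with one exchange between neighbors per arrival.

\section*{Appendix}
\setcounter{subsection}{0}
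\subsection{Proof of Lemma~\ref{L1}}
Let $\delta>0$. The $g_k$ are conditionally unbiased, with $\E\|g_k\|^2\le G^2$, and $\Theta$ has diameter at most $2$. The standard bound for projected stochastic gradient descent gives
\[
\E R_s(\hat\theta)\le\frac{2G}{\sqrt Q}\le\frac{2}{\sqrt m\,T}+\frac{2}{s}\sqrt{\frac{2d}{m\rho\omega}}.
\]

Let $\delta=0$, and let $\zeta$ be the largest norm of the $Q$ averaged noises. By \eqref{noise}, $\E\zeta=\tO(\hat r_T/\omega)$. A cut through the centroid of a convex body leaves at most a fraction $1-1/e$ of its volume~\cite{Gr}. Hence
\[
\mathrm{vol}(\Theta_{Q+1})<(3mT)^{-d}\,\mathrm{vol}(\Theta).
\]
Let $\theta_s^*$ minimize $F_s$. Some point $x$ of $\theta_s^*+(\Theta-\theta_s^*)/(3mT)$ is then removed at some step $k$, so $\ip{g_k}{x-x_k}>0$. By convexity,
\[
F_s(x_k)\le F_s(x)+2\zeta\le F_s^*+\frac1{mT}+2\zeta.
\]
Selecting by the noisy values loses at most $2\zeta$ more. \qed

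\subsection{Proof of Lemma~\ref{L2}}
Part (i) holds because $\|\nabla F_t-\nabla F_s\|\le2(t-s)/t$.

Part (ii) combines three known ideas: the monotonicity of expected sample minima~\cite{MMW}, the split of the loss into a linear part and a Bregman part~\cite{CLY}, and the generalization property of private algorithms~\cite{DFH}.

Subtract from each loss its value at a fixed point of $\Theta$, so that all losses are bounded. Let $F=\E F_s$. The function $F_t$ is the mean of the empirical risks of all $s$-element sets of rounds, each distributed as $F_s$. Hence $\E F_t^*\ge\E F_s^*$. Since $\hat\theta$ is independent of the later records,
\begin{equation}\label{stale}
\E R_t(\hat\theta)\le\frac st\,\E R_s(\hat\theta)+\frac{t-s}{t}\big(\E F(\hat\theta)-\E F_s^*\big).
\end{equation}

Let $\theta^*$ minimize $F$ on $\Theta$, and define
\begin{align*}
\Lambda(\theta)&=\ip{\nabla F(\theta^*)}{\theta-\theta^*}\ge0,\\
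b(\theta,\xi)&=l(\theta,\xi)-l(\theta^*,\xi)-\ip{\nabla l(\theta^*,\xi)}{\theta-\theta^*}.
\end{align*}
Then $0\le b\le4$. Let $B_s$ be the mean of $b$ over the $ms$ records, and let $B=\E B_s$. The vector $e_s=\nabla F_s(\theta^*)-\nabla F(\theta^*)$ satisfies $\E\|e_s\|\le1/\sqrt{ms}$, and
\begin{align}
F(\theta)-F(\theta^*)&=\Lambda(\theta)+B(\theta),\label{d1}\\
F_s(\theta)-F_s(\theta^*)&=\Lambda(\theta)+B_s(\theta)+\ip{e_s}{\theta-\theta^*}.\label{d2}
\end{align}

Replace one record $\xi$ by an independent copy $\xi'$, and let $\hat\theta'$ be the resulting output. Privacy gives
\[
\E b(\hat\theta,\xi')\le3\,\E b(\hat\theta',\xi')+4\delta'=3\,\E b(\hat\theta,\xi)+4\delta'.
\]
Averaging over the records, $\E B(\hat\theta)\le3\E B_s(\hat\theta)+4\delta'$. By \eqref{d1} and \eqref{d2},
\[
\E F(\hat\theta)-F(\theta^*)\le3\,\E R_s(\hat\theta)+\frac6{\sqrt{ms}}+4\delta'.
\]
Equation \eqref{d2} also gives $F_s^*\ge F_s(\theta^*)-2\|e_s\|$, so $F(\theta^*)-\E F_s^*\le2/\sqrt{ms}$. Substituting both bounds into \eqref{stale} proves (ii). \qed

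\subsection{Technical Lemmas}
This subsection builds the instance for Theorem~\ref{T2}. Write $r,\bar r,\nu$ for $r_T,\bar r_T,\nu_T$.

\emph{Parameters.} For the first claim of the theorem, put
\[
\Psi=\min\{1,\max\{r,r^{2/3}\nu^{1/3}\}\},
\]
and call the instance \emph{static} if $r>\nu$. For the claim with $\delta=0$, put
\[
\Psi=\min\{1,\max\{\bar r,\sqrt{\bar r\nu}\}\},
\]
and call it static if $\bar r>\nu$. In the static case let $K=1$. Otherwise $\Psi\le\nu$, and we let $K=\lfloor\sqrt{\nu/\Psi}\rfloor$. Set
\begin{gather*}
J=K^2,\qquad\tau=\tfrac18T^{-12/d},\qquad\kappa=\frac{\tau^2}{8+\tau^2/8}\ge\frac{\tau^2}9,\\
\eta=\frac1{4\sqrt{\ln T}},\qquad N=c_0\tau^4\eta T\Psi,\qquad p=\frac NT .
\end{gather*}
Here $c_0$ is a small absolute constant, and $T_0$ is chosen after it. Let $\mathcal I=m\epsilon^2N^2$ for the first claim and $\mathcal I=m\epsilon N$ for the second. We need three facts:
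\begin{equation}\label{facts}
J\le T/4,\qquad\mathcal I\le4c_0dJ,\qquad\kappa mN\ge2^{16}.
\end{equation}
For the first, outside the static case we have $J\le r^{-2/3}\le T/d^{1/3}$ or $J\le\bar r^{-1/2}\le T/\sqrt d$, because $m\le T$. For the second, $\Psi\le2r\sqrt J$ or $\Psi\le4\bar rJ$, respectively. This is clear in the static case and follows from $J\ge\nu/(4\Psi)$ otherwise. For the third, $mT\Psi\ge T^{1/6}$ in every case. Hence $\kappa mN\ge c\,c_0T^{1/6-72/500}/\sqrt{\ln T}$, which tends to infinity.

\emph{The loss.} Let $n=\lceil d/2\rceil$ and $n'=\lfloor d/2\rfloor-4$. Write $\theta=(x,y)$, with $y\in\R^n$ and $x=(u,w,h)\in\R^3\times\R\times\R^{n'}$. Let $A=\{0\}\subset\mathbb Z^3$ in the static case and $A=\{-K,\dots,K\}^3$ otherwise. Then $|A|\le T^2$.

A maximal $\sqrt{8\tau}$-separated subset of the unit sphere of $\R^{n'}$ projects onto a $\sqrt{8\tau}$-cover of the unit ball of $\R^{n'-1}$. As $n'-1\ge d/3$, it has at least $T^2$ points. So there are unit vectors $c_a$, $a\in A$, with $\ip{c_a}{c_b}\le1-4\tau$ for $a\ne b$. Define
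\[
v_a=\Big(\frac{a}{8K},\frac{\|a\|^2}{16K^2},\frac{c_a}4\Big),\qquad P=\mathrm{conv}\{v_a:a\in A\}.
\]
Every $v_a$ has norm at most $1/2$.

A record is a pair $\xi=(g,z)$, with $g\in\R^{4+n'}$ and $\|g\|\le2$. Either $z=0$, or $z=(z_a)_{a\in A}$ with $z_a\in\{\pm1\}^n$. In the latter case the record is \emph{active}, and we put $\hat z_a=z_a/\sqrt n$ and
\[
\mathcal Q_z=\Big\{\theta:\ip{c_a}{h}+\frac\tau8\ip{\hat z_a}{y}\le\frac14-\frac\tau2\ \ \forall a\in A\Big\}.
\]
Let $\phi_z(\theta)=\frac12\dist(\theta,\mathcal Q_z)^2$ and $\phi_0=0$. The loss is
\[
l(\theta,\xi)=\tfrac15\Big(\ip gx+\tfrac12\dist(x,P)^2+\phi_z(\theta)\Big).
\]
Half the squared distance to a closed convex set is convex and has a $1$-Lipschitz gradient. Since $0\in\mathcal Q_z$, we have $\|\nabla\phi_z(\theta)\|\le\|\theta\|$. Assumptions~\ref{A1} and~\ref{A2} follow. The use of a spherical packing to store many independent values in one convex function is due to Feldman~\cite{Fe}.

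\begin{lemma}\label{L3}
For active $z$, $a\in A$ and $\|y\|\le1$,
\[
\phi_z(v_a,y)=\kappa\big(1+\tfrac14\ip{\hat z_a}{y}\big)^2.
\]
\end{lemma}
\begin{proof}
The point $(v_a,y)$ violates constraint $a$ by $\frac\tau2(1+\frac14\ip{\hat z_a}y)\in(0,\tau]$. The normal of this constraint has squared norm $1+\tau^2/64$. The projection onto its half-space has $h=(\frac14-\lambda)c_a$ with $0<\lambda\le\tau$, and has a $y$-part of norm at most $2$. There, the left side of any other constraint is at most $\frac14(1-4\tau)+\frac\tau4<\frac14-\frac\tau2$. So this is also the projection onto $\mathcal Q_z$.
\end{proof}

\emph{The linear terms.} Let $W_t=\frac1m\sum_{k\le t}\sum_ig_k^i$.

\begin{lemma}\label{L4}
There are vectors $g_t^i$ of norm at most $2$, i.i.d.\ in the i.i.d.\ model, that determine a set of times $\mathcal G\subset(T/2,T]$ and labels $a(t)\in A$ with the following properties. For $t\in\mathcal G$,
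\begin{gather}
\ip{W_t}{v_b-v_{a(t)}}\ge4N\quad\text{for all }b\ne a(t),\label{G1}\\
(\|W_t\|+4N)^2\le\kappa NT/128.\label{G2}
\end{gather}
Moreover, with $M=|\{(s,t)\in\mathcal G^2:a(s)=a(t)\}|$,
\begin{equation}\label{G3}
\E|\mathcal G|\ge2^{-11}T,\qquad\E M\le7T^2/J.
\end{equation}
\end{lemma}
\begin{proof}
1) \emph{Static case.} Take $g_t^i=0$ and let $\mathcal G$ contain all times in $(T/2,T]$. Then \eqref{G1} is vacuous and \eqref{G3} is clear. Property \eqref{G2} follows from $N/T\le c_0\tau^4$.

2) \emph{Arbitrary model.} We use sequential embedding, as in \cite{JRSS}. Let $\ell=\lfloor T/(4J)\rfloor\ge T/(8J)$ and $\Gamma=4N/\tau$. As $J\le1/\Psi$, we have $\Gamma\le\ell$ for small $c_0$. Choose $J$ disjoint blocks of $2\ell$ consecutive times in $(T/2,T]$, with distinct labels.

During the first half of the block labeled $a$, move $W_t$ in equal increments to $(0,0,-\Gamma c_a)$. Each increment has norm at most $2$ and is given to every learner. All other $g_t^i$ are zero. Let $\mathcal G$ be the union of the second halves. The left side of \eqref{G1} is at least $\Gamma\tau=4N$. The left side of \eqref{G2} is at most $64N^2/\tau^2\le64c_0\tau^2NT$. Finally, $|\mathcal G|=J\ell\ge T/8$ and $M=J\ell^2\le T^2/J$.

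3) \emph{I.i.d.\ model.} Draw independent $\gamma_t^i\sim N(0,I_3)$. Let $g_t^i=(-\eta\gamma_t^i,\eta\nu,0)$, with each coordinate clipped to $[-1,1]$. Some coordinate is clipped by time $T$ with probability at most $6mT\cdot T^{-8}\le6T^{-6}$. In that event let $\mathcal G$ be empty. Define
\[
X_t=\frac{K}{\nu tm}\sum_{k\le t}\sum_i\gamma_k^i .
\]
Without clipping, $W_t=\eta\nu t\,(-X_t/K,1,0)$, and hence
\begin{equation}\label{parab}
\ip{W_t}{v_a}=\frac{\eta\nu t}{16J}\big(\|a-X_t\|^2-\|X_t\|^2\big).
\end{equation}
In that case, put $t\in(T/2,T]$ in $\mathcal G$, with label $a$, if $\|X_t-a\|_\infty\le1/4$ for some $a\in A$.

For such $t$ and any $b\ne a$, we have $\|b-X_t\|^2-\|a-X_t\|^2\ge1/2$. By \eqref{parab}, the left side of \eqref{G1} is at least $\eta\nu T/(64J)\ge\eta T\Psi/64\ge4N$. Also $\|W_t\|\le3\nu T$, so the left side of \eqref{G2} is at most $18T/m+32N^2$. Property \eqref{G2} follows from \eqref{facts} and $N/T\le c_0\tau^4$.

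The coordinates of $X_t$ are independent centered Gaussians of variance $K^2T/t\in[K^2,2K^2]$. Each has density at least $1/(8K)$ on $[-5K/4,5K/4]$, and its admissible values form a subset of this interval of length at least $K$. So $\mathbb P[t\in\mathcal G]\ge2^{-9}-6T^{-6}$, which gives the first part of \eqref{G3}.

For $s<t$, each coordinate of $X_s-X_t$ has variance
\[
JT(1/s-1/t)\ge J(t-s)/T.
\]
Equal labels require $\|X_s-X_t\|_\infty\le1/2$. This has probability at most $\min\{1,(T/(J(t-s)))^{3/2}\}$. The sum of these bounds over $t-s\ge1$ is at most $3T/J$. Hence $\E M\le T(1+6T/J)\le7T^2/J$.
\end{proof}

\emph{The active records.} Independently of the $g_t^i$, draw $\mu=(\mu_a)_{a\in A}$ uniformly from $[-1,1]^{|A|n}$. Given $\mu$, draw the $z_t^i$ independently as follows. With probability $1-p$, set $z_t^i=0$. Otherwise, its coordinates are independent signs with mean $\mu$.

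The next proof uses the fingerprinting identity of \cite{DSSUV}, the conditional independence of the parties given a transcript \cite{MMP}, and the resulting additivity of information across learners, as in \cite{CCV}.

\begin{lemma}\label{L5}
Fix the $g_t^i$, and let $\Pi$ be the transcript up to time $T$. Let $Y=Y(\Pi)\in\R^{|A|n}$ satisfy $\|Y\|^2\le M$ and be supported on a fixed set of $D\le dT$ coordinates. Then $|\E\ip Y\mu|\le2\sqrt{M\mathcal I}$.
\end{lemma}
\begin{proof}
1) \emph{The case $\mathcal I=m\epsilon^2N^2$.} Let $Z_t^i$ be the restriction of $z_t^i-\mu$ to the $D$ coordinates if the record is active, and zero otherwise. Put $U_i=\sum_{t\le T}Z_t^i$. Differentiating the likelihood in one of these coordinates $j$ gives
\[
(1-\mu_j^2)\,\partial_{\mu_j}\E[Y_j\mid\mu]=\E\Big[Y_j\sum_iU_{ij}\,\Big|\,\mu\Big].
\]
Integrating by parts over $\mu_j\in[-1,1]$ and summing over $j$,
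\begin{equation}\label{fp}
2\,\E\ip Y\mu=\E\Big\langle Y,\sum_iU_i\Big\rangle.
\end{equation}

Now fix $\mu$ and let $V_i(\Pi)=\E[U_i\mid\Pi]$. The learners' records and coins are independent across learners. They stay so after conditioning on each successive message, because a message depends only on its sender and on the earlier messages. For $i\ne i'$ it follows that $\E\ip{V_i}{V_{i'}}=\E\ip{U_i}{U_{i'}}=0$. Therefore
\begin{equation}\label{orth}
\Big|\E\Big\langle Y,\sum_iU_i\Big\rangle\Big|^2\le M\sum_i\E\|V_i\|^2 .
\end{equation}

Fix $i$, and put $\mathcal V^2=\E\|V_i\|^2=\sum_t\E\ip{V_i}{Z_t^i}$. Fix $t$, and let $\Pi'$ be the transcript when $z_t^i$ is replaced by an independent copy. Then $\Pi'$ has the law of $\Pi$ and is independent of $Z_t^i$. Write $X=\ip{V_i(\Pi)}{Z_t^i}$ and $X'=\ip{V_i(\Pi')}{Z_t^i}$. Given that the record is active, $Z_t^i$ is centered with covariance at most $I$. So $\E X'=0$ and $\E|X'|\le p\mathcal V$.

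Given both inputs, let $\mathsf P$ and $\mathsf P'$ be the laws of the two transcripts. The measures $(\mathsf P-e^\epsilon\mathsf P')_+\le\mathsf P$ and $(\mathsf P'-e^\epsilon\mathsf P)_+\le\mathsf P'$ have mass at most $\delta$. By Cauchy--Schwarz, the expected integral of $\|V_i\|\,\|Z_t^i\|$ against either measure is at most
\[
\mathcal V\sqrt{\delta\,\E\|Z_t^i\|^2}\le\mathcal V\sqrt{\delta pD}\le\epsilon p\mathcal V.
\]
The last step uses $\delta D\le\epsilon^2/(mT)$ and $p\ge1/(mT)$. Consequently,
\[
\E X_+\le e^\epsilon\E X'_++\epsilon p\mathcal V,\qquad
\E X_-\ge e^{-\epsilon}\E X'_--\epsilon p\mathcal V.
\]
As $\E X'_+=\E X'_-\le p\mathcal V/2$, we get $\E X\le(\sinh\epsilon+2\epsilon)p\mathcal V\le4\epsilon p\mathcal V$. Summing over $t$ gives $\mathcal V\le4\epsilon N$. The claim follows from \eqref{fp} and \eqref{orth}.

2) \emph{The case $\delta=0$, $\mathcal I=m\epsilon N$.} Condition on which records are active, and let $k$ be their number. By group privacy, the law of $\Pi$ is at most $e^{\epsilon k}$ times its law when no record is active. The latter does not depend on $\mu$. By Hoeffding's lemma, the conditional expectation of $e^{\lambda\ip Y\mu}$ is at most $e^{\epsilon k+\lambda^2M/2}$ for every real $\lambda$. Jensen's inequality and $\E k=mN$ give
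\[
\lambda\,\E\ip Y\mu\le\mathcal I+\lambda^2M/2.
\]
Optimizing over $\lambda$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{T2}}
In Step 1) we move the published model to the best vertex. In Step 2) we relate its regret to its correlation with $\mu$. In Step 3) we sum over time and apply Lemma~\ref{L5}.

1) Fix the $g_t^i$ and a time $t\in\mathcal G$, and write $a=a(t)$. Let
\[
S_t(\theta)=5tF_t(\theta)=\ip{W_t}x+\tfrac t2\dist(x,P)^2+H_t(\theta),
\]
where $H_t=\frac1m\sum_{k\le t}\sum_i\phi_{z_k^i}$. Let $\mathcal E$ be the event that at most $2mN$ records are active up to time $T$. By Chebyshev's inequality, $\mathbb P[\mathcal E^c]\le1/(mN)$. On $\mathcal E$, the function $H_t$ is $4N$-Lipschitz on the ball of radius $2$.

Take $(x,y)\in\Theta$. Let $\bar x=\sum_b\lambda_bv_b$ be the projection of $x$ onto $P$, written as a convex combination, and let $q=\|x-\bar x\|$. On $\mathcal E$, using $t>T/2$ and \eqref{G2},
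\begin{align*}
S_t(x,y)&\ge S_t(\bar x,y)+\tfrac t2q^2-(\|W_t\|+4N)q\\
&\ge S_t(\bar x,y)-\kappa N/128 .
\end{align*}
Since $\|\bar x-v_a\|\le1-\lambda_a$, property \eqref{G1} gives
\[
S_t(\bar x,y)-S_t(v_a,y)\ge4N(1-\lambda_a)-4N\|\bar x-v_a\|\ge0 .
\]

2) Write $\theta_t=(x_t,y_t)$ and $\sigma_t=\mu_a/\sqrt n$. Then $\|\sigma_t\|\le1$ and $\E\|\sigma_t\|^2=1/3$. Let $\bar Z_t$ be $1/m$ times the sum of $\hat z_a$ over the active records up to time $t$. Then
\[
\bar Z_t=pt\,\sigma_t+e_t,\qquad\E\|e_t\|\le\sqrt{N/m}.
\]

We compare $\theta_t$ with $(v_a,-\sigma_t/2)\in\Theta$, expanding the square in Lemma~\ref{L3} at both points. The quadratic term is nonnegative at $y_t$. On $\mathcal E$ it is at most $\kappa N\|\sigma_t\|^2/32$ at $-\sigma_t/2$. With Step 1) and $pt\ge N/2$, we obtain on $\mathcal E$
\begin{align*}
\frac{5t}{\kappa}R_t(\theta_t)
&\ge\frac12\Big\langle\bar Z_t,y_t+\frac{\sigma_t}2\Big\rangle-\frac{N\|\sigma_t\|^2}{32}-\frac N{128}\\
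&\ge\frac{pt}2\ip{\sigma_t}{y_t}+\frac{3N\|\sigma_t\|^2}{32}-\|e_t\|-\frac N{128}.
\end{align*}
The last expression never exceeds $N$, and $R_t\ge0$. So the inequality holds everywhere once $N\mathbf 1_{\mathcal E^c}$ is subtracted from its right side. Take expectations, still with the $g_t^i$ fixed. As $mN\ge2^{16}$,
\begin{equation}\label{pert}
\frac{5t}{\kappa N}\,\E R_t(\theta_t)\ge\frac1{64}+\frac t{2T}\,\E\ip{\sigma_t}{y_t}.
\end{equation}

3) Define $Y=(Y_a)_{a\in A}$ by
\[
Y_a=\sum_{t\in\mathcal G:\,a(t)=a}\frac tT\,y_t .
\]
It is a function of the transcript, has $\|Y\|^2\le M$, and is supported on at most $nT$ fixed coordinates. Summing \eqref{pert} and applying Lemma~\ref{L5},
\[
\frac{5T}{\kappa N}\sum_{t\in\mathcal G}\E R_t(\theta_t)\ge\frac{|\mathcal G|}{64}+\frac{\E\ip Y\mu}{2\sqrt n}
\ge\frac{|\mathcal G|}{64}-\sqrt{\frac{M\mathcal I}{n}} .
\]
Now average over the $g_t^i$. By \eqref{facts}, \eqref{G3} and $n\ge d/2$, the right side has expectation at least $(2^{-17}-\sqrt{56c_0})T\ge2^{-18}T$ for small $c_0$. Hence
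\[
\frac1T\sum_{T/2<t\le T}\E R_t(\theta_t)\ge\frac{c\,\kappa N}{T}\ge\frac{c\,T^{-72/d}}{\sqrt{\ln T}}\,\Psi .
\]
Some value of $\mu$ attains this average, and for that value the records of the i.i.d.\ construction are independent with a common law. In the arbitrary model, fix a realization of the streams in the same way. Finally, $\Psi$ is at least half the rate stated in the theorem. \qed

\subsection{Proof of Theorem~\ref{T3}}
Fix an epoch and put $\alpha=1/J\le2\ell_T\Phi_T$. The gap never exceeds $2$, so we may assume $J\ge2$. Then $J\Phi_T\le1/\ell_T$ and $J\le mT$.

For a call of any span $h\le J$, the scale $\chi$ in \eqref{noise} is $\tO(r_T\sqrt J)$ if $\delta>0$, and $\tO(J\Phi_T^2)$ if $\delta=0$. In both cases
\[
\chi=\alpha\cdot\tO\big((J\Phi_T)^{3/2}\big).
\]
The epoch has at most $14J^2$ calls, and the error of each $g_k$ is a sum of at most $L$ averaged noises. Apply \eqref{noise} with $x=10\ln(3dmT)$ and choose $\ell_T$ large enough. With probability at least $1-\alpha$, every estimate in the epoch then satisfies $\|g_k-\nabla F_s(x_k)\|\le\alpha$. We work on this event.

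A step is taken only if $\ip{\nabla F_s(x_k)}{x_k-z}\ge3\alpha$. By smoothness, it lowers $F_s$ by at least $3\alpha^2-2\alpha^2=\alpha^2$. The value of $R_s$ at the current model is at most $2$ when the epoch begins. By Lemma~\ref{L2}(i), all changes of $s$ within the epoch raise it by less than $4$ in total. So fewer than $6J^2$ steps are taken.

Every refresh therefore ends with $\ip{g_k}{x_k-z}\le5\alpha$, which gives $\mathrm{Gap}_s(x_k)\le7\alpha$. Until the next refresh, $\|\nabla F_t-\nabla F_s\|\le2\alpha$, so $\mathrm{Gap}_t(\theta_t)\le11\alpha$. Including the failure event, $\E\,\mathrm{Gap}_t(\theta_t)\le13\alpha=\tO(\Phi_t)$. \qed

\end{document}
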